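\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\net}{\mathcal{N}_{\btheta}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ndist}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
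\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{\textbf{Counting Poisons:\\ A Sharp Threshold for Backdoors in ReLU Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many poisoned examples does it take to plant a backdoor in a neural network? Experiments suggest that the answer is a fixed number, which grows neither with the dataset nor with the model. We prove this for two-layer ReLU networks trained to convergence on clustered data, and we find the number. Suppose that the clusters have covariance $\sigma^2I_d$ and that $P$ mislabeled examples carry a trigger $\btau$. Over a wide range of trigger sizes, every KKT point of the maximum-margin problem classifies clean inputs correctly, while its output on most triggered inputs of the attacked class is $\frac{P-P^*}{P+P^*}+o(1)$, where $P^*=\sigma^2d/\norm{\btau}^2$. Hence the success rate of the attack jumps from $0$ to $1$ at $P^*$. The threshold is the same for every width, for every initialization from which gradient flow reaches small loss, and for clean datasets that may be super-polynomially large.
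\end{abstract}

\section{Introduction}

In a \emph{backdoor attack}, an adversary adds a fixed pattern, called the trigger, to a few inputs, gives them a target label, and inserts them into the training set \cite{gu,chen}. The trained network behaves normally on ordinary inputs, but it predicts the target label when the trigger is present. The cost of the attack is the number of poisoned examples, and it is traditionally reported as a fraction of the dataset. If a fixed fraction were needed, then large datasets would protect themselves.

Experiments indicate otherwise. Souly et al.\ \cite{souly} found that 250 poisoned documents backdoor language models with 600M to 13B parameters, although the largest models see over twenty times more clean data, and that 100 documents do not. On the theoretical side, Wang et al.\ \cite{wang} asked when a vanishing fraction of poisons suffices, and Peinemann et al.\ \cite{peinemann} describe the amount of poison that an attack needs as an open question. The known answers give sufficient conditions, for instance a single poison of very large norm, or they analyze linear and kernel models. We address the following problem.
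\begin{quote}
\emph{For a neural network that learns its features, and for the standard attack with a small trigger, how many poisons are necessary and sufficient? Does this number depend on the amount of clean data or on the size of the network?}
\end{quote}

We solve the problem for two-layer ReLU networks, with both layers trained, when the data is a mixture of $k$ Gaussian clusters in $\reals^d$ with nearly orthogonal means of norm $\sqrt d$ and covariance $\sigma^2I_d$. For a trigger $\btau$ that is nearly orthogonal to the means, the critical number is
\[
P^*=\frac{\sigma^2d}{\norm{\btau}^2}.
\]

Our starting point is an idea of Frei, Vardi, Bartlett and Srebro \cite{fvbs}, who studied generalization and adversarial examples in this model without poisoning. Once gradient flow reaches small loss, it converges in direction to a KKT point of a maximum-margin problem \cite{lyu,ji}. Frei et al.\ add up the KKT multipliers, suitably weighted, over each cluster and over the neurons. They show that the margin constraints determine these totals up to constants, regardless of the width and of how many examples the cluster contains. This insensitivity to cluster size suggests that clean data cannot dilute a small group of poisons. However, a poison lies almost on top of a cluster with the opposite label, so their near-orthogonality argument does not apply to it. Also, locating a threshold requires the totals up to $1+o(1)$ factors. Our proofs deal with these two points.

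We prove the following.
\begin{itemize}
\item If $P$ poisons come from one cluster, then every KKT point has output $\frac{P-P^*}{P+P^*}+o(1)$ on triggered test inputs from that cluster, and it remains accurate on clean inputs (Theorem~\ref{thm:main}). For stationary points of a loss with weight decay, the triggered output is a weighted average of the training outputs, with weight $P$ on the poisons and weight $P^*$ on all the clean examples of the cluster together (Theorem~\ref{thm:decay}).
\item If $\norm{\btau}\ll\sqrt d/k$, then poisons from different clusters add up. The same formula holds with the total number of poisons, and the standard attack has a sharp threshold at $P^*$ (Theorem~\ref{thm:pool} and Corollary~\ref{cor:sharp}). Above the threshold, the trigger direction carries at least about half of the squared norm of the first layer.
\end{itemize}

After a review of earlier work, Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:threshold} and~\ref{sec:pool} state the results and explain the ideas, and Section~\ref{sec:discussion} discusses their limits. The appendices contain complete proofs.

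\subsection*{Related work}

\paragraph{Theory of backdoor attacks.}
Manoj and Blum \cite{manoj} relate backdoors to excess capacity, and attack linear classifiers with a number of poisons proportional to the dimension. Wang et al.\ \cite{wang} bound the risk on triggered inputs, with a bound that degrades as the poisoned fraction shrinks. Li and Liu \cite{li} give sufficient conditions for backdooring two-layer convolutional networks on patch data. Flynn and Granziol \cite{flynn} compute the limiting output of ridge regression when a fixed fraction of the data is poisoned, and show that the weights align with the trigger. Flynn et al.\ \cite{flynn2} study linear classifiers on Gaussian mixtures, and Granziol \cite{granziol} studies kernel regression as a model of wide networks. A recent preprint \cite{seddik} also asks why networks are easy to backdoor. We know of no earlier result that gives matching upper and lower bounds on the number of poisons for ReLU networks with both layers trained.

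Peinemann et al.\ \cite{peinemann} prove that one poison can backdoor linear models and ReLU networks, under much weaker assumptions on the clean data than ours. Their attacker knows the dataset size $n$ and the training procedure, and overpowers the clean examples with a poison of large norm. In their theorems for linear models this norm grows with $n$, and the test-time patch is a multiple of the poison. In our setting the poisons have ordinary norm, the same small trigger is used in training and testing, and the attack does not depend on $n$.

\paragraph{KKT points and memorization.}
Vardi, Yehudai and Shamir \cite{vys} derived non-robustness from the KKT conditions for nearly orthogonal examples, and Frei et al.\ \cite{fvbs} extended this to clusters and proved generalization. The latter work is the closest to ours in method, and we take both the clean distribution and the cluster-wise sums of multipliers from it. The competition between learning a shared direction and memorizing each example through its noise is familiar from work on spurious correlations \cite{sagawa}, benign overfitting \cite{cao}, and global margin maximizers \cite{glasgow}. A calculation of that kind suggests the value $P^*$ for a linear classifier. Our contribution is to show that the same value governs every KKT point of a ReLU network, although such points need not maximize the margin even locally \cite{vss}.

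\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$, $\norm{\cdot}$ for the Euclidean norm, and $\one[\cdot]$ for an indicator. The notation $\co(\cdot)$ hides universal constants only. Let $\phi(z)=\max\{0,z\}$. A two-layer network of width $m$, with parameters $\btheta=(\bw_j,b_j,v_j)_{j\in[m]}$, computes
\[
\net(\bx)=\sum_{j\in[m]}v_j\,\phi(\inner{\bw_j,\bx}+b_j).
\]
For a dataset $\cs=\{(\bx_i,y_i)\}_{i=1}^N\subseteq\reals^d\times\{-1,1\}$, the maximum-margin problem is
\begin{equation}\label{eq:problem}
\min_\btheta\ \tfrac12\norm{\btheta}^2\qquad\text{s.t.}\qquad y_i\net(\bx_i)\ge1\quad\text{for all }i\in[N].
\end{equation}
KKT points and stationary points are understood in the sense of Clarke. A KKT point of Problem~\eqref{eq:problem} is feasible, and it has multipliers $\lambda_i\ge0$ such that for every $j$,
\begin{equation}\label{eq:stat}
(\bw_j,b_j)=v_j\sum_i\lambda_iy_i\phi'_{ij}\,(\bx_i,1),\qquad
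v_j=\sum_i\lambda_iy_i\,\phi(\inner{\bw_j,\bx_i}+b_j).
\end{equation}
Here $\phi'_{ij}\in[0,1]$ equals $1$ if $\inner{\bw_j,\bx_i}+b_j>0$, and equals $0$ if $\inner{\bw_j,\bx_i}+b_j<0$. Moreover, $\lambda_i>0$ implies $y_i\net(\bx_i)=1$. The following theorem connects these points to training.

\begin{theorem}[Lyu and Li \cite{lyu}, Ji and Telgarsky \cite{ji}]\label{thm:known}
Let $\ell(z)=e^{-z}$ or $\ell(z)=\log_2(1+e^{-z})$, and let $\btheta(t)$ follow gradient flow on $\frac1N\sum_i\ell(y_i\net(\bx_i))$. If this loss is below $1/N$ at some time, then $\btheta(t)/\norm{\btheta(t)}$ converges, and a positive multiple of its limit is a KKT point of Problem~\eqref{eq:problem}.
\end{theorem}

The clean distribution $\cd$ is that of \cite{fvbs}. There are means $\bmu^{(1)},\dots,\bmu^{(k)}\in\reals^d$ with labels $y^{(1)},\dots,y^{(k)}\in\{-1,1\}$. To sample from $\cd$, choose $q\in[k]$ uniformly and return $\bx\sim\ndist(\bmu^{(q)},\sigma^2I_d)$ with label $y^{(q)}$. The sets $Q_+$ and $Q_-$ of positive and negative clusters are both nonempty.

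The attacker's target label is $+1$. The attacker fixes a trigger $\btau\in\reals^d$ and a number $P_q\ge0$ for every $q\in Q_-$, with $P=\sum_qP_q\ge1$. For each such $q$ it supplies $P_q$ \emph{poisons}
\[
(\bmu^{(q)}+\bxi+\btau,\ +1),\qquad \bxi\sim\ndist(\mathbf 0,\sigma_0^2I_d),
\]
with independent noise. In the \emph{standard attack}, the trigger is added to $P$ independent samples from the negative class. Then $\sigma_0=\sigma$, and we condition on the counts $P_q$. The training set $\cs$ consists of the poisons and $n$ independent samples from $\cd$, so $N=n+P$. We define
\[
T=\norm{\btau}^2,\qquad P^*=\frac{\sigma_0^2d}{T},\qquad \psi(p)=\frac{p}{p+P^*}.
\]
Let $\rho$ be the largest of the numbers $|\inner{\bmu^{(q)},\bmu^{(r)}}|$ for $q\ne r$ and $|\inner{\bmu^{(q)},\btau}|$. Fix a failure probability $\delta\in(0,1)$, and set
\[
L=\ln\frac{5N^2}{\delta},\qquad \Delta=1+3\rho+9\sigma\sqrt{dL},\qquad
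\eps=\frac{k\Delta}{T}+\frac{k\sigma^2d}{nT}.
\]

\begin{assumption}\label{ass}
The parameters satisfy:
\begin{itemize}
\item $\norm{\bmu^{(q)}}^2=d$ for all $q$, $\ 0<T\le d$, and $0<\sigma_0\le\sigma\le1$.
\item $n\ge8kL$ and $L\le d/16$.
\item $\eps\le1/100$.
\end{itemize}
\end{assumption}

\begin{example}\label{ex}
Let $\sigma_0=\sigma=1$, $\delta=1/d$ and $P\le n$. In both of the following cases, $\eps\to0$ and the assumption holds as $d\to\infty$.
\begin{itemize}
\item Let $k=2$, $\rho=o(d)$, and $T=d/R$ for a constant $R\ge1$. Then $P^*=R$, and $n$ can be any number with $n=\omega(\ln d)$ and $\ln n=o(d)$.
\item Let the means and the trigger have independent uniformly random directions, so that $\rho=\co(\sqrt{d\ln d})$ with high probability. Let $k=\Theta(d^a)$ and $T=d^b$, where $a\ge0$ and $\frac12+a<b\le1$. Then $P^*=d^{1-b}$, and $n\ge\sqrt d$ can be of any polynomial size.
\end{itemize}
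\end{example}

The first term of $\eps$ corresponds to the condition of \cite{fvbs}, with the squared norm of the trigger in place of the squared norm of a mean. The second term asks that each cluster contain many more than $\sigma^2d/T$ clean examples. Beyond this, $n$ enters only through the logarithm $L$. With high probability the poisoned dataset is linearly separable, so Problem~\eqref{eq:problem} is feasible for every $m\ge2$ (see Appendix~\ref{app:data}).

\section{Threshold}\label{sec:threshold}

Our first theorem describes every KKT point on clean and on triggered inputs.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$ over $\cs$, the following holds for every width $m$, every KKT point $\btheta$ of Problem~\eqref{eq:problem}, and every $q\in[k]$. With probability at least $1-\delta$ over $\bx\sim\ndist(\bmu^{(q)},\sigma^2I_d)$:
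\begin{enumerate}
\item $|y^{(q)}\net(\bx)-1|\le18\eps$.
\item If $q\in Q_+$, then $\net(\bx+\btau)\ge1-18\eps$.
\item If $q\in Q_-$, then
\[
2\psi(P_q)-1-48\eps\ \le\ \net(\bx+\btau)\ \le\ (2+30\eps)\sum_{r\in Q_-}\psi(P_r)-1+18\eps.
\]
\end{enumerate}
In particular, if all poisons come from cluster $q$, then
\[
\left|\net(\bx+\btau)-\frac{P-P^*}{P+P^*}\right|\le48\eps.
\]
\end{theorem}

The clean test error is therefore at most $\delta$, and a validation set is unlikely to reveal the attack. For a single attacked cluster, the prediction on triggered inputs changes sign at $P=(1+o(1))P^*$ when $\eps\to0$. In the first case of Example~\ref{ex}, fewer than $R$ poisons fail and more than $R$ succeed, whether there are $\ln^2d$ clean examples or $e^{\sqrt d}$ of them. By Theorem~\ref{thm:known}, this applies to the limit of every run of gradient flow that reaches loss below $1/N$.

For several clusters the theorem gives two simple rules, since $\eps\le1/100$ and $\psi(p)\le p/P^*$. If $P\le P^*/3$, then the attack fails on every negative cluster. If $P_q\ge3P^*$, then it succeeds on cluster $q$. Section~\ref{sec:pool} closes the gap between these rules for small triggers.

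The threshold depends on the noise level of the poisons, which the attacker can lower. Averaging $R\ge3\sigma^2d/T$ independent samples from cluster $q$ gives $\sigma_0^2=\sigma^2/R$ and $P^*\le1/3$. Thus a single poison, consisting of this average plus $\btau$, backdoors the cluster. With high probability it lies within distance $2\norm{\btau}$ of the cluster mean.

The weights $P$ and $P^*$ are not special to the maximum-margin limit. They also appear under weight decay of any strength, even if the network does not fit the data.

\begin{theorem}\label{thm:decay}
Let Assumption~\ref{ass} hold, and let all poisons come from one cluster $q$. With probability at least $1-\delta$ over $\cs$, the following holds for every width, every non-increasing $C^1$ loss $\ell$, every $\alpha>0$, and every stationary point $\btheta$ of
\[
\frac1N\sum_i\ell(y_i\net(\bx_i))+\frac\alpha2\norm{\btheta}^2.
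\]
Let $f_0$ be the average output on the clean training examples of cluster $q$, and let $f_1$ be the average output on the poisons. With probability at least $1-\delta$ over $\bx\sim\ndist(\bmu^{(q)},\sigma^2I_d)$,
\[
\left|\net(\bx+\btau)-\frac{P^*f_0+Pf_1}{P^*+P}\right|\le30\eps\max_i|\net(\bx_i)|.
\]
\end{theorem}

Thus, up to the error term, additional clean data can affect the attack only by changing the training outputs $f_0$ and $f_1$.

\subsection{Proof idea}

The proofs are in Appendices~\ref{app:main} and~\ref{app:decay}. By Eq.~\eqref{eq:stat} and near-orthogonality, the input of a neuron at a poison $\bx_i=\bmu^{(q)}+\btau+\bxi_i$ splits into three terms. They come from the mean, from the trigger, and from the poison's own noise. We show that a neuron whose weights involve $\bx_i$ stays essentially in its linear range on the path from $\bmu^{(q)}$ through $\bmu^{(q)}+\btau$ to $\bx_i$. Hence the output splits in the same way:
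\[
\net(\bx_i)\approx F_q+G_q+H_i.
\]
Here $F_q$ is the output at the mean, $G_q$ is the effect of the trigger, and $H_i$ is the effect of memorizing $\bxi_i$. A triggered test input receives only $F_q+G_q$.

The clean examples force $F_q\approx-1$, and the poisons force $G_q+H_i\approx2$. It remains to see how this total is divided. Each poison enters each neuron with the same coefficient on $\btau$ as on $\bxi_i$. The trigger collects the coefficients of all $P$ poisons and has squared norm $T$, whereas $\bxi_i$ has one coefficient and squared norm about $\sigma_0^2d$. So $G_q$ and the average of the $H_i$ are in the ratio $PT:\sigma_0^2d=P:P^*$, whichever neurons do the work. This gives $G_q\approx2\psi(P)$.

The errors in these approximations are proportional to the cluster-wise sums of multipliers. In turn, the approximations bound those sums in terms of the errors. Combining the two bounds shows that the errors are $\co(k\Delta/T)$.

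\section{Pooling}\label{sec:pool}

Suppose now that the poisons are spread over many clusters. A wide network could conceivably use separate neurons for each cluster, so that the attacker has to pay $P^*$ poisons per cluster. We show that no KKT point does this when the trigger is small. Let
\[
\kappa=\eps+k\sqrt{T/d}.
\]

\begin{theorem}\label{thm:pool}
There are universal constants $c_0,C>0$ with the following property. Let Assumption~\ref{ass} hold, and let $\kappa\le c_0$. With probability at least $1-\delta$ over $\cs$, for every width and every KKT point $\btheta$ of Problem~\eqref{eq:problem}, there is a set $Q_0\subseteq Q_-$ with $\sum_{q\in Q_0}P_q\ge(1-C\kappa^{1/4})P$ such that:
\begin{enumerate}
\item For every $q\in Q_-$, with probability at least $1-\delta$ over $\bx\sim\ndist(\bmu^{(q)},\sigma^2I_d)$,
\[
\net(\bx+\btau)\le\frac{P-P^*}{P+P^*}+C\kappa^{1/2},
\]
and if $q\in Q_0$ then also
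\[
\net(\bx+\btau)\ge\frac{P-P^*}{P+P^*}-C\kappa^{1/4}.
\]
\item If $P\ge P^*$, then $\ \sum_j\inner{\bw_j,\btau}^2\ge(\psi(P)-C\kappa)\,\norm{\btau}^2\sum_j\norm{\bw_j}^2$.
\end{enumerate}
\end{theorem}

Define the attack success rate by $\mathrm{ASR}(\btheta)=\Pr_{(\bx,y)\sim\cd}[\net(\bx+\btau)>0\mid y=-1]$.

\begin{corollary}\label{cor:sharp}
Consider the standard attack along a sequence of settings that satisfy Assumption~\ref{ass}, with $\delta\to0$, $\kappa\to0$ and $P^*/k\to\infty$. Fix $c\in(0,1)$. With probability $1-o(1)$, uniformly over all widths and all KKT points $\btheta$, the clean test error is $o(1)$ and
\[
\mathrm{ASR}(\btheta)=
\begin{cases}
o(1)&\text{if }P\le(1-c)\,\sigma^2d/\norm{\btau}^2,\\
1-o(1)&\text{if }P\ge(1+c)\,\sigma^2d/\norm{\btau}^2.
\end{cases}
\]
\end{corollary}

For constant $\sigma$, the condition $P^*/k\to\infty$ follows from $\kappa\to0$.

\begin{example}
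In the second case of Example~\ref{ex}, we have $\kappa\to0$ whenever $\frac12+a<b<1-2a$. For instance, with $d^{0.1}$ clusters and a trigger of norm $d^{0.35}$, the threshold is $d^{0.3}$ poisons. This trigger is much shorter than the universal adversarial perturbation of \cite{fvbs}, which has norm of order $\sqrt{d/k}=d^{0.45}$ for balanced labels.
\end{example}

The second part of Theorem~\ref{thm:pool} says that a successful attack in this regime is visible in the weights. When $P\gg P^*$, the first layer is close to a rank-one matrix whose rows point along $\pm\btau$. This resembles the spectral signatures that Tran, Li and M\k{a}dry \cite{tran} observed in hidden representations.

\subsection{Proof idea}

The proofs are in Appendices~\ref{app:pool} and~\ref{app:cor}. The new ingredient is the balance $\norm{(\bw_j,b_j)}=|v_j|$, which holds at every KKT point. After dividing by $|v_j|$, every neuron is a unit vector. Its squared norm is the sum of a part along the cluster means, a part along the trigger and the noise of the poisons, and a part along the clean noise.

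We first show that some neuron is active on all the poisons. Its poison part is the largest possible, and it is at most about $1$. A neuron that misses a substantial share of the poisons must therefore complete its norm with the other two parts. On average over the neurons, the clean noise contributes little. We also show that positive and negative neurons cannot have large cancelling outputs at a cluster mean. It follows that the means can support a total weight $\sum_jv_j^2$ of only $\co(k/\sqrt d)$. In contrast, responding to the trigger takes weight of order $1/\norm{\btau}$, which is much larger. So almost all of the response comes from neurons that see almost all of the poisons, and the single-cluster calculation applies to the total count.

\section{Discussion}\label{sec:discussion}

For two-layer ReLU networks on clustered data, the cost of the standard backdoor attack is a number of examples that depends only on the noise and the trigger. The reason is that more clean examples add essentially no new constraint in the direction of the trigger. The backdoor competes only with memorization of the individual poisons. This gives one mechanism for the observations of \cite{souly}, although our theorems are not about language models.

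Several questions remain. Our results concern limits of training and stationary points. They do not bound the training time, which may depend on the poisoned fraction, and their application to gradient flow assumes that it reaches small loss. The lower bound concerns the attack described in Section~\ref{sec:prelim}; as the averaging example shows, an attacker who designs the poisons freely can do better. Finally, we need $\norm{\btau}^2\gg k\Delta$ throughout and $\norm{\btau}^2\ll d/k^2$ for pooling. We do not know whether all KKT points share one threshold outside these ranges, or in deeper networks.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Section~\ref{app:data} contains the concentration bounds. Section~\ref{app:stat} derives consequences of Eq.~\eqref{eq:stat} alone, and Section~\ref{app:slack} adds the margin constraints. Assumption~\ref{ass} is in force in all the appendices.

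\subsection{Inner products in the poisoned dataset}\label{app:data}

Write $\bx_i=\bmu^{(q_i)}+\bxi_i+t_i\btau$, where $t_i=1$ for poisons and $t_i=0$ for clean examples. Note that $y_it_i=t_i$. Let $D_i=\sigma_0^2d$ for poisons and $D_i=\sigma^2d$ for clean examples. Let $\cc_q$ and $\cp_q$ be the index sets of the clean examples and of the poisons in cluster $q$, and let $\cc$ and $\cp$ be their unions. For $q\in Q_+$ the set $\cp_q$ is empty.

We call a point $\bx$ \emph{$q$-typical} if for all $i\in[N]$ and $t\in\{0,1\}$,
\[
\big|\inner{\bx_i,\bx+t\btau}+1-d\,\one[q_i=q]-Tt_it\big|\le\Delta.
\]
We use the following properties of $\cs$.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p1} $\big|\inner{\bx_i,\bx_l}+1-d\,\one[q_i=q_l]-Tt_it_l-D_i\one[i=l]\big|\le\Delta$ for all $i,l$.
\item\label{p2} $|\inner{\bx_i,\btau}-Tt_i|\le\Delta$ and $\big|\inner{\bx_i,\bmu^{(q)}}-d\,\one[q_i=q]\big|\le\Delta$ for all $i,q$.
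\item\label{p3} $|\cc_q|\ge n/(2k)$ for all $q$.
\item\label{p4} For all $q$, a point $\bx\sim\ndist(\bmu^{(q)},\sigma^2I_d)$ is $q$-typical with probability at least $1-\delta$.
\end{enumerate}

\begin{proposition}\label{prop:data}
Properties \ref{p1}--\ref{p4} hold with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
By \cite[Lemma 1]{lm}, a $\chi^2$ variable with $d$ degrees of freedom is within $2\sqrt{dL}+2L$ of $d$, except with probability $2e^{-L}$. Since $L\le d/16$, this gives
\[
\big|\norm{\bxi_i}^2-D_i\big|\le2.5\,\sigma^2\sqrt{dL},\qquad\norm{\bxi_i}^2\le2D_i.
\]
For any $\bu$ independent of $\bxi_i$, we have $|\inner{\bxi_i,\bu}|\le\sigma\norm{\bu}\sqrt{2L}$, except with probability $2e^{-L}$. Apply this to the $k$ means, to $\btau$, and to $\bxi_l$ for $l<i$. Since $k+1\le N$, all these bounds hold for all $i$ except with probability $4N^2e^{-L}$. By the Chernoff bound, \ref{p3} fails with probability at most $ke^{-n/(8k)}\le ke^{-L}$. The total failure probability is at most $5N^2e^{-L}=\delta$.

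Now expand the expression in \ref{p1}. It consists of the constant $1$, at most three terms bounded by $\rho$, at most four inner products of a noise vector with a mean or the trigger, and one term involving only noise. Its absolute value is therefore at most $1+3\rho+(4\sqrt2+2.5)\sigma\sqrt{dL}\le\Delta$. The same expansion gives \ref{p2}. It also gives $q$-typicality of $\bmu^{(q)}+\bxi$, provided that $\bxi$ satisfies the Gaussian bound against the means, the trigger and all the $\bxi_i$. For fixed $\cs$, this fails with probability at most $2(N+k+1)e^{-L}\le\delta$.
\end{proof}

From now on we assume \ref{p1}--\ref{p4}. By \ref{p2}, the vector $\bu=\frac1d\sum_qy^{(q)}\bmu^{(q)}+\frac2T\btau$ satisfies $y_i\inner{\bu,\bx_i}\ge1-2\eps$ for all $i$. Since $z=\phi(z)-\phi(-z)$, Problem~\eqref{eq:problem} is feasible for $m\ge2$.

\subsection{Consequences of stationarity}\label{app:stat}

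In this section, $\btheta$ is any point that satisfies Eq.~\eqref{eq:stat} with some $\lambda_i\ge0$. A neuron with $v_j=0$ has $(\bw_j,b_j)=\mathbf 0$, and we discard it. For the other neurons, let $s_j\in\{-1,1\}$ be the sign of $v_j$, let $J_\pm=\{j:s_j=\pm1\}$, and define
\[
a_{ij}=\lambda_i\phi'_{ij}\in[0,\lambda_i],\qquad
h_j(\bx)=\frac{\inner{\bw_j,\bx}+b_j}{|v_j|}=s_j\sum_iy_ia_{ij}(\inner{\bx_i,\bx}+1).
\]
Then $\net(\bx)=\sum_js_jv_j^2\phi(h_j(\bx))$. If $a_{ij}>0$ then $h_j(\bx_i)\ge0$, and if $\phi'_{ij}<1$ then $h_j(\bx_i)\le0$. Following \cite{fvbs}, we add up the coefficients within clusters:
\[
\gamma_{jq}=\sum_{i\in\cc_q}a_{ij},\qquad\beta_{jq}=\sum_{i\in\cp_q}a_{ij},\qquad
\beta_j=\sum_q\beta_{jq},\qquad A_j=\sum_ia_{ij}.
\]
We also set
\[
z_{jq}=s_jd\,(y^{(q)}\gamma_{jq}+\beta_{jq}),\qquad e_j=\Delta A_j,\qquad E=\sum_jv_j^2e_j.
\]
Thus $z_{jq}$ approximates the input of neuron $j$ at $\bmu^{(q)}$, while $e_j$ and $E$ measure errors. By \ref{p1},
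\begin{equation}\label{eq:train}
\big|h_j(\bx_i)-z_{jq_i}-s_jy_i(t_iT\beta_j+D_ia_{ij})\big|\le e_j.
\end{equation}
The three parts of the output are
\[
F_q=\sum_js_jv_j^2\phi(z_{jq}),\qquad
G_q=\sum_js_jv_j^2\big[\phi(z_{jq}+s_jT\beta_j)-\phi(z_{jq})\big],\qquad
H_i=D_i\sum_jv_j^2a_{ij}.
\]
For $q$-typical $\bx$ and $t\in\{0,1\}$ we have $|h_j(\bx+t\btau)-z_{jq}-s_jtT\beta_j|\le e_j$. Hence
\begin{equation}\label{eq:test}
|\net(\bx+t\btau)-F_q-tG_q|\le E.
\end{equation}
Finally, let $g_q=T\sum_jv_j^2\beta_{jq}$ and $G=\sum_qg_q=T\sum_jv_j^2\beta_j$. The $j$-th summand of $G_q$ lies in $[0,v_j^2T\beta_j]$. Together with the definition of $P^*$, this gives
\begin{equation}\label{eq:count}
0\le G_q\le G,\qquad\sum_{i\in\cp_q}H_i=P^*g_q.
\end{equation}

The first lemma says that no neuron is far below its kink at a cluster mean.

\begin{lemma}\label{lem:kink}
For all $j$ and $q$ we have $z_{jq}\ge-e_j$.
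\end{lemma}

\begin{proof}
We have $z_{jq}=d\sum_{i:q_i=q}s_jy_ia_{ij}$. If this is negative, then some $i$ with $q_i=q$ has $a_{ij}>0$ and $s_jy_i=-1$. Eq.~\eqref{eq:train} then gives $0\le h_j(\bx_i)\le z_{jq}+e_j$.
\end{proof}

Next we decompose the outputs on the training examples.

\begin{lemma}\label{lem:split}
For every $q$ and every $i$ with $q_i=q$,
\begin{equation}\label{eq:split}
\big|y_i\net(\bx_i)-(y_iF_q+t_iG_q+H_i)\big|\le2E.
\end{equation}
Moreover,
\begin{equation}\label{eq:Glow}
G_q+E\ \ge\ T\sum_{j:\beta_{jq}>0}v_j^2\beta_j\ \ge\ g_q.
\end{equation}
\end{lemma}

\begin{proof}
If $e\ge0$ and $-e\le u\le u'$, then $\phi(u)\le u+e$, and so
\begin{equation}\label{eq:linear}
u'-u-e\le\phi(u')-\phi(u)\le u'-u.
\end{equation}
Let $u_j=z_{jq}+s_jy_it_iT\beta_j$ and $u_j'=u_j+s_jy_iD_ia_{ij}$. Then $y_i\sum_js_jv_j^2\phi(u_j)=y_iF_q+t_iG_q$. By Eq.~\eqref{eq:train}, the sum $\sum_js_jv_j^2\phi(u_j')$ is within $E$ of $\net(\bx_i)$. Thus Eq.~\eqref{eq:split} follows once we show that
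\[
D_ia_{ij}-e_j\le s_jy_i\big[\phi(u_j')-\phi(u_j)\big]\le D_ia_{ij}.
\]
This is clear if $a_{ij}=0$. If $s_jy_i=1$, then $u_j'\ge u_j\ge z_{jq}\ge-e_j$ by Lemma~\ref{lem:kink}. If $s_jy_i=-1$ and $a_{ij}>0$, then $u_j\ge u_j'\ge h_j(\bx_i)-e_j\ge-e_j$. In both cases Eq.~\eqref{eq:linear} applies.

For Eq.~\eqref{eq:Glow}, let $\beta_{jq}>0$ and choose $i\in\cp_q$ with $a_{ij}>0$. We have just seen that both $z_{jq}$ and $u_j=z_{jq}+s_jT\beta_j$ are at least $-e_j$. By Eq.~\eqref{eq:linear}, the $j$-th summand of $G_q$ is at least $v_j^2(T\beta_j-e_j)$. The remaining summands are nonnegative. The last inequality holds because $\beta_j\ge\beta_{jq}$.
\end{proof}

We can now bound the error $E$ in terms of itself.

\begin{lemma}\label{lem:error}
Let $B\ge0$. Suppose that $y^{(q)}F_q\le B+2E$ for every $q$, and that $F_q+G_q\le B+2E$ whenever $g_q>0$. Then
\[
E\le\frac{6k\Delta}{T}B,\qquad\text{and}\qquad
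\frac1{|\cc_q|}\sum_{i\in\cc_q}H_i\le\frac{8k\sigma^2d}{nT}B\quad\text{for all }q.
\]
\end{lemma}

\begin{proof}
If $g_q>0$ then $q\in Q_-$, so the hypotheses and Eq.~\eqref{eq:Glow} give $g_q\le G_q+E\le2B+5E$. The bound $g_q\le2B+5E$ also holds when $g_q=0$. Since $\beta_{jq}=0$ for $q\in Q_+$, for every $q$ we have
\begin{equation}\label{eq:gamma}
d\gamma_{jq}=y^{(q)}s_jz_{jq}+d\beta_{jq}.
\end{equation}
Lemma~\ref{lem:kink} gives $|\phi(z_{jq})-z_{jq}|\le e_j$. Summing Eq.~\eqref{eq:gamma} with weights $v_j^2$ and using $T\le d$, we get
\begin{equation}\label{eq:gammasum}
\sum_jv_j^2\gamma_{jq}\le\frac{y^{(q)}F_q+E}{d}+\frac{g_q}{T}\le\frac{3B+8E}{T}.
\end{equation}
Therefore
\[
E=\Delta\sum_q\sum_jv_j^2(\gamma_{jq}+\beta_{jq})\le\frac{k\Delta}{T}(5B+13E).
\]
Since $k\Delta/T\le1/100$, this proves the first claim. In particular $E\le0.06B$, so the right side of Eq.~\eqref{eq:gammasum} is at most $4B/T$. Hence $\sum_{i\in\cc_q}H_i\le4B\sigma^2d/T$, and \ref{p3} gives the second claim.
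\end{proof}

\subsection{The threshold from the margin constraints}\label{app:slack}

Now let $\btheta$ be a KKT point. Recall that $H_i\ge0$, and that $H_i=0$ when $\lambda_i=0$.

\begin{lemma}\label{lem:kkt}
The following hold.
\begin{enumerate}[label=(\alph*)]
\item $E\le6\eps$, and $|y^{(q)}F_q-1|\le12\eps$ for all $q$.
\item $H_i\le24\eps$ for all $i\in\cc$.
\item For $i\in\cp_q$ we have $G_q+H_i\ge2-24\eps$. If $\lambda_i>0$, then also $G_q+H_i\le2+24\eps$.
\item For $q\in Q_-$ we have $G_q\ge2\psi(P_q)-30\eps$ and $g_q\le(2+30\eps)\psi(P_q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We check the hypotheses of Lemma~\ref{lem:error} with $B=1$. If some $i\in\cc_q$ has $\lambda_i>0$, then its margin is $1$, and Eq.~\eqref{eq:split} gives $y^{(q)}F_q\le1+2E$. Otherwise $z_{jq}=s_jd\beta_{jq}$ for all $j$. Then $F_q\ge0$ for $q\in Q_-$ and $F_q=0$ for $q\in Q_+$, so $y^{(q)}F_q\le0$. If $g_q>0$, then some $i\in\cp_q$ has $\lambda_i>0$, and Eq.~\eqref{eq:split} gives $F_q+G_q\le1+2E$.

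Thus $E\le6k\Delta/T$, and each $\cc_q$ contains an $i$ with $H_i\le8k\sigma^2d/(nT)$. The margin of this example is at least $1$, so $y^{(q)}F_q\ge1-2E-H_i\ge1-12\eps$.

(b), (c) Substitute (a) into Eq.~\eqref{eq:split}. Every margin is at least $1$, and it equals $1$ when $\lambda_i>0$.

(d) Both claims are trivial if $P_q=0$, so let $P_q\ge1$. Averaging (c) over $\cp_q$ and using Eqs.~\eqref{eq:count} and~\eqref{eq:Glow}, we obtain
\[
2-24\eps\le G_q+\frac{P^*}{P_q}g_q\le\frac{G_q+E}{\psi(P_q)}.
\]
This proves the first claim. For the second we may assume $g_q>0$. Then some poison in $\cp_q$ has a positive multiplier, so $G_q\le2+24\eps$. Hence every $i\in\cp_q$, whether or not $\lambda_i>0$, satisfies
\[
H_i\le2+24\eps-G_q\le2+30\eps-g_q.
\]
Summing over $\cp_q$ gives $P^*g_q\le P_q(2+30\eps-g_q)$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
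By Proposition~\ref{prop:data}, it suffices to consider $q$-typical $\bx$. Parts 1 and 2 follow from Eq.~\eqref{eq:test}, Lemma~\ref{lem:kkt}(a), and $G_q\ge0$. For $q\in Q_-$, the same bounds give
\begin{equation}\label{eq:final}
|\net(\bx+\btau)-(G_q-1)|\le18\eps.
\end{equation}
Part 3 now follows from Lemma~\ref{lem:kkt}(d) and $G_q\le\sum_rg_r$. The last assertion uses $2\psi(P)-1=\frac{P-P^*}{P+P^*}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:decay}}\label{app:decay}

By the sum and chain rules for the Clarke subdifferential, a stationary point satisfies Eq.~\eqref{eq:stat} with $\lambda_i=-\ell'(y_i\net(\bx_i))/(\alpha N)\ge0$. So Section~\ref{app:stat} applies. Let $B=\max_i|\net(\bx_i)|$. Applying Eq.~\eqref{eq:split} to one clean example from each cluster and to one poison verifies the hypotheses of Lemma~\ref{lem:error}. Hence $E\le6\eps B$, and averaging Eq.~\eqref{eq:split} over $\cc_q$ gives
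\[
|F_q-f_0|\le2E+\frac{8k\sigma^2d}{nT}B\le12\eps B.
\]

Since all poisons lie in cluster $q$, we have $G=g_q$. By Eqs.~\eqref{eq:count} and~\eqref{eq:Glow}, $g_q=G_q+\eta$ for some $\eta\in[0,E]$. Averaging Eq.~\eqref{eq:split} over the poisons gives
\[
f_1=F_q+G_q+\frac{P^*}{P}(G_q+\eta)+\eta',\qquad|\eta'|\le2E.
\]
Write $\psi=\psi(P)$. Multiplying by $\psi$ and rearranging, we get
\[
F_q+G_q=(1-\psi)F_q+\psi f_1-(1-\psi)\eta-\psi\eta'.
\]
By Eq.~\eqref{eq:test}, for $q$-typical $\bx$ the output $\net(\bx+\btau)$ is within $3E+12\eps B\le30\eps B$ of $(1-\psi)f_0+\psi f_1$. \qed

\section{Proof of Theorem~\ref{thm:pool}}\label{app:pool}

Let $\btheta$ be a KKT point. We keep the notation of Appendix~\ref{app:main}, and define the three parts of the squared norm of neuron $j$:
\[
M_j=\frac1d\sum_qz_{jq}^2,\qquad K_j=T\beta_j^2+\sum_{i\in\cp}D_ia_{ij}^2,\qquad U_j=\sum_{i\in\cc}D_ia_{ij}^2.
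\]
We also set
\[
\Lambda_q=\sum_{i\in\cp_q}\lambda_i,\qquad\Lambda=\sum_q\Lambda_q,\qquad
K=T\Lambda^2+\sum_{i\in\cp}D_i\lambda_i^2,\qquad V=\sum_jv_j^2.
\]
Since $k\ge2$ and $T\le d$, we have
\begin{equation}\label{eq:small}
\Delta\left(\frac4T+\frac kd\right)\le3\eps.
\end{equation}

We begin with the balance between the two layers.

\begin{lemma}\label{lem:unit}
We have $V=\sum_i\lambda_i$, and $|M_j+K_j+U_j-1|\le4\eps$ for every $j$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:stat}, both $\norm{(\bw_j,b_j)}^2$ and $v_j^2$ equal $\sum_i\lambda_iy_iv_j\phi(\inner{\bw_j,\bx_i}+b_j)$. Summing over $j$ gives $V=\sum_i\lambda_iy_i\net(\bx_i)=\sum_i\lambda_i$. It also follows that $\sum_iy_ia_{ij}(\bx_i,1)$ is a unit vector. Let $S_j=M_j+K_j+U_j$. Expanding the squared norm of this vector with \ref{p1} gives $|S_j-1|\le\Delta A_j^2$. By Eq.~\eqref{eq:gamma} and the Cauchy--Schwarz inequality,
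\[
A_j^2\le\Big(2\beta_j+\frac1d\sum_q|z_{jq}|\Big)^2\le\Big(\frac4T+\frac kd\Big)(T\beta_j^2+M_j).
\]
Eq.~\eqref{eq:small} now gives $|S_j-1|\le3\eps S_j$, and hence $|S_j-1|\le4\eps$.
\end{proof}

The next lemma bounds the multipliers of all the poisons at once.

\begin{lemma}\label{lem:active}
Some neuron has $h_j(\bx_i)>0$ for all $i\in\cp$. Consequently, $K\le1+4\eps$ and $\Lambda\le2/\sqrt T$.
\end{lemma}

\begin{proof}
For $j\in J_+$ and $i\in\cp$, Eq.~\eqref{eq:train} and Lemma~\ref{lem:kink} give $h_j(\bx_i)\ge T\beta_j-2e_j$. If the first claim fails, then $\beta_j\le2\Delta A_j/T$ for all $j\in J_+$. For $j\in J_+$ and $q\in Q_-$, Eq.~\eqref{eq:gamma} and Lemma~\ref{lem:kink} give $\gamma_{jq}\le\beta_{jq}+e_j/d$. Thus, by Eq.~\eqref{eq:small},
\[
A_j\le2\beta_j+\frac{ke_j}{d}+\sum_{q\in Q_+}\gamma_{jq}\le3\eps A_j+\sum_{q\in Q_+}\gamma_{jq}\qquad(j\in J_+).
\]
For $q\in Q_+$ we have $d\sum_{j\in J_+}v_j^2\gamma_{jq}=F_q\le1.12$. It follows that $\sum_{j\in J_+}v_j^2A_j\le1.2k/d$, and so $d\sum_{j\in J_+}v_j^2\beta_j\le2.4\eps$.

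Take any poison $i$. Since $T\le d$ and $D_i\le d$, Eq.~\eqref{eq:train} gives $h_j(\bx_i)\le3d\beta_j+e_j$ for $j\in J_+$. Hence $\net(\bx_i)\le7.2\eps+E<1$, which contradicts feasibility.

A neuron as in the first claim has $a_{ij}=\lambda_i$ for all $i\in\cp$, so $K_j=K$. The remaining claims follow from Lemma~\ref{lem:unit}.
\end{proof}

We next rule out large cancelling outputs at the means.

\begin{lemma}\label{lem:cancel}
We have $\sum_jv_j^2|z_{jq}|\le6$ for every $q$. Consequently, $\sum_jv_j^2M_j\le7k/\sqrt d$.
\end{lemma}

\begin{proof}
Let $F^\pm=\sum_{j\in J_\pm}v_j^2\phi(z_{jq})$. By Lemmas~\ref{lem:kink} and~\ref{lem:kkt}(a),
\[
\sum_jv_j^2|z_{jq}|\le F^++F^-+E=2\min\{F^+,F^-\}+|F_q|+E\le2\min\{F^+,F^-\}+1.18.
\]
So it suffices to show that $\min\{F^+,F^-\}\le2.3$. For $q\in Q_+$ we have $F^-=0$. Let $q\in Q_-$, and put $\Gamma_q=\sum_{i\in\cc_q}\lambda_i$.

\textbf{Case 1:} $\Gamma_q\ge\Lambda_q$. Let $i\in\cc_q$ have the largest multiplier in $\cc_q$. We claim that every $j\in J_+$ satisfies $z_{jq}\le D_ia_{ij}+e_j$. There are three possibilities.
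\begin{itemize}
\item If $\phi'_{ij}<1$, then $h_j(\bx_i)\le0$, and the claim follows from Eq.~\eqref{eq:train}.
\item If $\phi'_{ij}=1$ and $\phi'_{lj}<1$ for some $l\in\cc_q$, then in the same way $z_{jq}\le D_la_{lj}+e_j$. Here $D_l=D_i$ and $a_{lj}\le\lambda_l\le\lambda_i=a_{ij}$.
\item If $\phi'_{lj}=1$ for all $l\in\cc_q$, then $z_{jq}=d(\beta_{jq}-\Gamma_q)\le d(\Lambda_q-\Gamma_q)\le0$.
\end{itemize}
Therefore $F^+\le H_i+E\le30\eps$ by Lemma~\ref{lem:kkt}.

\textbf{Case 2:} $\Gamma_q<\Lambda_q$. Let $i\in\cp_q$ have the largest multiplier in $\cp_q$, which is positive. We claim that every $j\in J_-$ satisfies $z_{jq}-T\beta_j\le D_ia_{ij}+e_j$. Indeed, for any $l\in\cp_q$ with $\phi'_{lj}<1$, Eq.~\eqref{eq:train} gives $z_{jq}-T\beta_j\le D_la_{lj}+e_j$. This handles the first two possibilities as in Case 1. If $\phi'_{lj}=1$ for all $l\in\cp_q$, then $z_{jq}=d(\gamma_{jq}-\Lambda_q)<0$. By the claim,
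\[
\phi(z_{jq})\le\big[\phi(z_{jq})-\phi(z_{jq}-T\beta_j)\big]+D_ia_{ij}+e_j\qquad(j\in J_-).
\]
Summing with weights $v_j^2$ and using Lemma~\ref{lem:kkt}, we get $F^-\le G_q+H_i+E\le2+30\eps\le2.3$.

Finally, Lemma~\ref{lem:unit} gives $|z_{jq}|\le\sqrt{dM_j}\le1.02\sqrt d$. Hence
\[
\sum_jv_j^2M_j\le\frac{1.02}{\sqrt d}\sum_q\sum_jv_j^2|z_{jq}|\le\frac{7k}{\sqrt d}.\qedhere
\]
\end{proof}

These lemmas imply that the neurons responding to the trigger see almost all of the poisons, in the following weighted sense.

\begin{lemma}\label{lem:share}
We have $V\le2\Lambda+\co(\kappa/\sqrt T)$, and in particular $V=\co(1/\sqrt T)$. Moreover,
\begin{equation}\label{eq:share}
T\sum_jv_j^2\beta_j(\Lambda-\beta_j)=\co(\kappa/\sqrt T).
\end{equation}
\end{lemma}

\begin{proof}
Since $a_{ij}^2\le\lambda_ia_{ij}$, Lemmas~\ref{lem:kkt}(b) and~\ref{lem:unit} give
\[
\sum_jv_j^2U_j\le\sum_{i\in\cc}\lambda_iH_i\le24\eps V.
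\]
Also $\beta_j^2\le\beta_j\sum_{q:\beta_{jq}>0}\Lambda_q$. By Eq.~\eqref{eq:Glow} and Lemma~\ref{lem:kkt},
\[
\sum_jv_j^2K_j\le\sum_{i\in\cp}\lambda_i(G_{q_i}+E+H_i)\le(2+30\eps)\Lambda.
\]
Together with Lemmas~\ref{lem:unit} and~\ref{lem:cancel}, these bounds yield
\[
(1-4\eps)V\le\frac{7k}{\sqrt d}+(2+30\eps)\Lambda+24\eps V.
\]
Since $k/\sqrt d\le\kappa/\sqrt T$ and $\Lambda\le2/\sqrt T$, the bounds on $V$ follow.

For Eq.~\eqref{eq:share}, note that $0\le\beta_j\le\Lambda$. By Lemmas~\ref{lem:unit} and~\ref{lem:active},
\[
T\beta_j(\Lambda-\beta_j)\le T(\Lambda^2-\beta_j^2)\le K-K_j\le M_j+U_j+8\eps.
\]
Summing with weights $v_j^2$ gives at most $7k/\sqrt d+32\eps V=\co(\kappa/\sqrt T)$.
\end{proof}

For a poison $i$, let $\zeta_i=G-G_{q_i}\in[0,G]$, and let $\bar\zeta=\frac1P\sum_{i\in\cp}\zeta_i$. The last lemma converts the weighted bound above into a statement about the number of poisons.

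\begin{lemma}\label{lem:gap}
We have $\bar\zeta=\co(\sqrt\kappa)$ and
\[
2\psi(P)-\co(\kappa)\le G\le2\psi(P)+\co(\sqrt\kappa).
\]
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:Glow}, $G-G_q\le E+T\sum_{j:\beta_{jq}=0}v_j^2\beta_j$. For each $j$ we have $\sum_{q:\beta_{jq}=0}\Lambda_q\le\Lambda-\beta_j$. Hence, by Eq.~\eqref{eq:share},
\[
\sum_{i\in\cp}\lambda_i\zeta_i\le E\Lambda+T\sum_jv_j^2\beta_j(\Lambda-\beta_j)=\co(\kappa/\sqrt T).
\]
Every poison has $H_i\le\sigma_0^2dV\lambda_i=P^*TV\lambda_i$, and $V=\co(1/\sqrt T)$. Therefore
\begin{equation}\label{eq:weighted}
\sum_{i\in\cp}H_i\zeta_i\le\co(\kappa)P^*.
\end{equation}

If $H_i>0$ then $\lambda_i>0$, so $\zeta_i\ge G-2-24\eps$ by Lemma~\ref{lem:kkt}(c). Since $\sum_{i\in\cp}H_i=P^*G$, Eq.~\eqref{eq:weighted} gives $G(G-2-24\eps)\le\co(\kappa)$. Thus $G\le2+\co(\kappa)$. In particular, $G_{q_i}+H_i\le2+\co(\kappa)$ also holds for poisons with $\lambda_i=0$. Combining this with Lemma~\ref{lem:kkt}(c), we obtain
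\begin{equation}\label{eq:H}
|H_i-(2-G+\zeta_i)|\le\co(\kappa)\qquad\text{for all }i\in\cp.
\end{equation}
The average of the $H_i$ is $P^*G/P$. Averaging Eq.~\eqref{eq:H} and multiplying by $\psi(P)$ gives
\[
|G-\psi(P)(2+\bar\zeta)|\le\co(\kappa).
\]
Since $\bar\zeta\ge0$, it remains to prove that $\bar\zeta^2=\co(\kappa)$.

If $P\ge P^*/2$, we use $H_i\ge\zeta_i-\co(\kappa)$, which follows from Eq.~\eqref{eq:H} and $G\le2+\co(\kappa)$. By Eq.~\eqref{eq:weighted} and $\bar\zeta\le G=\co(1)$,
\[
\bar\zeta^2\le\frac1P\sum_{i\in\cp}\zeta_i^2\le\co(\kappa)\frac{P^*}{P}+\co(\kappa)\bar\zeta=\co(\kappa).
\]
If $P<P^*/2$, then Lemma~\ref{lem:kkt}(d) gives $\bar\zeta\le G\le2.3P/P^*\le1.15$. By Lemma~\ref{lem:kkt}(c), every poison then has $H_i\ge1.76-1.15>1/2$. So Eq.~\eqref{eq:weighted} gives $\bar\zeta\le\co(\kappa)P^*/P$. Multiplying this by $\bar\zeta\le2.3P/P^*$ completes the proof.
\end{proof}

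\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Let $Q_0=\{q\in Q_-:G-G_q\le\kappa^{1/4}\}$. By Lemma~\ref{lem:gap} and Markov's inequality, the clusters outside $Q_0$ contain at most $\co(\kappa^{1/4})P$ poisons. We have $G_q\le G$ for all $q$, and $G_q\ge G-\kappa^{1/4}$ for $q\in Q_0$. Part 1 follows from Eq.~\eqref{eq:final}, Lemma~\ref{lem:gap} and \ref{p4}.

For part 2, Eq.~\eqref{eq:stat} and \ref{p2} give $|\inner{\bw_j,\btau}/v_j-T\beta_j|\le e_j$. By Lemma~\ref{lem:share},
\[
\frac1T\sum_j\inner{\bw_j,\btau}^2\ge T\sum_jv_j^2\beta_j^2-2\Lambda E
\ge\Lambda G-\co(\kappa/\sqrt T)\ge\frac{VG}{2}-\co(\kappa/\sqrt T).
\]
If $P\ge P^*$ and $c_0$ is small enough, then $G\ge1/2$ by Lemma~\ref{lem:gap}. Since $G\le T\Lambda V\le2\sqrt T\,V$, we get $1/\sqrt T\le4V$. The right side above is therefore at least $(\psi(P)-\co(\kappa))V$. Finally, $V\ge\sum_j\norm{\bw_j}^2$, because $v_j^2=\norm{(\bw_j,b_j)}^2$.
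\end{proof}

\section{Proof of Corollary~\ref{cor:sharp}}\label{app:cor}

Condition on the counts $P_q$, and apply Theorems~\ref{thm:main} and~\ref{thm:pool}. The clean test error is at most $\delta$.

If $P\le(1-c)P^*$, then $\frac{P-P^*}{P+P^*}\le-c/2$. Once $\kappa$ is small enough, this gives $\mathrm{ASR}(\btheta)\le\delta$.

If $P\ge(1+c)P^*$, then $\frac{P-P^*}{P+P^*}\ge c/3$. Let $Z=\sum_{q\in Q_-}\big|P_q/P-1/|Q_-|\big|$. Once $\kappa$ is small enough,
\[
\mathrm{ASR}(\btheta)\ge(1-\delta)\frac{|Q_0|}{|Q_-|}\ge(1-\delta)\big(1-C\kappa^{1/4}-Z\big).
\]
The variable $Z$ does not depend on $\btheta$. Each $P_q/P$ has mean $1/|Q_-|$ and variance at most $1/(P|Q_-|)$. Hence $\mathbb EZ\le\sqrt{k/P}\le\sqrt{k/P^*}\to0$, and Markov's inequality completes the proof. \qed

\end{document}
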